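# Marginal Problem across Calculi of AI: the Gap between Possibility Measures and Belief Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Possibility measures, and with them Spohn's natural conditional functions, are special basic probability assignments of Dempster-Shafer theory. An example of Studený shows that prescribed possibility measures may have a joint basic probability assignment although they have no joint possibility measure. The paper determines how far from possibilistic consistency such measures can be, for every collection of attribute sets and for finite frames of unrestricted size. The worst-case factor equals the value of a finite optimization problem on random subcollections of the attribute sets. It is NP-hard to compute in general, and it is given by an explicit formula for a class containing all 2-connected graphs. The gap vanishes exactly under the running intersection property. For natural conditional functions $\kappa$, embedded as $e^{-\kappa}$, the answer is different: the two notions of consistency coincide iff the degree of cyclicity of the collection is at most three.

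## 1 Introduction

The marginal problem asks whether prescribed pieces of knowledge, each concerning a small set of attributes, are marginals of one global representation. When one calculus is a subframework of another, the problem can be posed in both of them for the same data. Studený [10] noticed that the answers may differ. His Example 2 gives three possibility distributions $\pi_S$, on the pairs $S\subset\{1,2,3\}$, which are marginals of a common basic probability assignment (BPA). Their only relevant possibilistic candidate,
$$\pi_*(x)=\min_S\pi_S(x_S),$$
has height (maximal value) $2/3$ instead of $1$.

It is natural to ask where the number $2/3$ comes from. More generally, *how much possibilistic consistency does the existence of a joint BPA guarantee, and how does this depend on the collection of attribute sets?*

Earlier work that we know of mostly stays within one calculus. In each calculus of [10], pairwise compatibility implies global consistency exactly under the running intersection property. For databases this goes back to [3], and Atserias and Kolaitis extended it to relations over positive semirings [1] and studied it over monoids [2]. Vejnarová described solutions of the possibilistic marginal problem [13] and of the evidential one [14, 15]. Miranda, Troffaes and Destercke [7] studied conjunctions of possibility measures on one frame, regarded as upper probabilities. The example in [10] is the only previous result on our question that we are aware of.

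The aim of this paper is to answer the question. Let $\mathcal S$ be a collection of $n\ge2$ attribute sets, with arbitrary finite frames, and let the $\pi_S$ have a joint BPA.

- The worst-case height of $\pi_*$, and the worst-case ratio between a marginal of $\pi_*$ and the prescribed one, are determined for every $\mathcal S$ (Proposition 1).
- They are at least $2/n$ and $1/(n-1)$. For 2-connected graphs, among others, they are exactly $2/c$ and $1/(c-1)$ for a combinatorial parameter $c$ (Proposition 2). In general the ratio is NP-hard to compute (Proposition 3).
- Every $\mathcal S$ without the running intersection property admits height at most $2/3$ (Consequence 1).
- For any prescribed scale of possibility degrees, the degree of cyclicity of $\mathcal S$ decides whether a joint BPA implies a joint possibility measure (Proposition 4). For natural conditional functions the condition is that this degree be at most three.

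Several tools are borrowed. Our examples adapt Tseitin's parity construction [12], which was used for marginal problems in [1]. The bound $2/n$ rests on the counting argument known from the combination of significance tests [9]. The lobes of section 3 are related to decomposition by clique separators [11], and the degree of cyclicity comes from [4, 5].

The next section gives the definitions. The third section proves the general characterization and the fourth evaluates it. The fifth section deals with restricted scales.

## 2 Basic definitions

Throughout, $\mathcal S$ is a collection of $n\geq2$ distinct nonempty subsets, called *members*, of a finite attribute set $N=\bigcup\mathcal S$. The symbol $\subset$ allows equality. A *face* is a subset of a member, possibly empty.

Each attribute $i$ has a nonempty finite frame $X_i$, and $X_S=\prod_{i\in S}X_i$, with $X_\emptyset$ a singleton. We write $x_S$ for the projection of a tuple and $\mathsf R^S$ for the projection of a relation $\mathsf R\subset X_N$. The marginal of a function $f:X_N\to[0,1]$ is $f^S(y)=\max\{f(x);\ x_S=y\}$. A *possibility distribution* is such a function with maximum $1$. All random objects live on finite probability spaces whose outcomes have positive probability.

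A BPA is the law of a random nonempty relation, and its marginals are the laws of the projections. A possibility distribution $\pi$ is identified with the unique BPA whose focal elements form a chain and contain each $y$ with probability $\pi(y)$.

**Definition 1 (two kinds of consistency)**
Possibility distributions $\{\pi_S;\ S\in\mathcal S\}$ are *possibilistically consistent* if they are marginals of one possibility distribution. They are *evidentially consistent* if their BPAs are marginals of one BPA. The latter means that there is a random nonempty $\mathsf R\subset X_N$ such that, for each $S\in\mathcal S$, the values of $\mathsf R^S$ form a chain and $P(y\in\mathsf R^S)=\pi_S(y)$ for all $y\in X_S$.

In this case the values of $\mathsf R^Z$ form a chain for every face $Z$. The function $\pi_Z(y)=P(y\in \mathsf R^Z)$ is then the marginal of every $\pi_S$ with $Z\subset S$. In particular, the $\pi_S$ are pairwise compatible: their marginals agree on intersections.

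The collection $\mathcal S$ has the *running intersection property* if it can be ordered so that each member after the first meets the union of its predecessors within a single predecessor. We use three known facts.

- **[A]** ([10], section 3) The $\pi_S$ are possibilistically consistent iff $(\pi_*)^S=\pi_S$ for all $S$. Natural conditional functions (NCFs) $\kappa_S$, i.e. nonnegative integer functions with minimum $0$, are marginals of one NCF under minimization iff the $e^{-\kappa_S}$ are possibilistically consistent.
- **[B]** ([10], Proposition 2) Under the running intersection property, in particular for two attribute sets, pairwise compatible possibility distributions are possibilistically consistent.
- **[C]** ([3]) If the running intersection property fails, then there is an inclusion-minimal non-face with at least three attributes, or a cyclic sequence of at least four attributes in which exactly the consecutive pairs are faces.

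**Definition 2 (consistency factor)**
For a face $A$ put
$$\delta(\mathcal S,A)=\inf\frac{(\pi_*)^A(z)}{\pi_A(z)} .$$
The infimum is over all frames, all evidentially consistent collections on $\mathcal S$ and all $z\in X_A$ with $\pi_A(z)>0$. Further, put $\delta(\mathcal S)=\min_{S\in\mathcal S}\delta(\mathcal S,S)$.

These numbers are at most $1$, and $\delta(\mathcal S,\emptyset)$ is the worst-case height of $\pi_*$. Nothing is lost by considering only $\pi_*$. Indeed, if a possibility distribution $\pi$ satisfies $a\pi_S\le\pi^S\le b\pi_S$ for all $S$, then $\pi\le b\pi_*$, and so $(\pi_*)^S\ge(a/b)\pi_S$.

**Definition 3 (class, pattern)**
For $U\subset N$, call members $S,T$ *linked* if $S\cap T\not\subset U$. The classes of the equivalence generated by this relation are the *$U$-classes*. Given a face $A$, a $U$-class is *anchored* if one of its members meets $A\setminus U$.

An *$A$-pattern* is a random nonempty subcollection $F\subset\mathcal S$ with the following property: for every $U\in\mathcal S$, the events "$F$ meets $C$", where $C$ runs over the non-anchored $U$-classes, form a chain. Its *load* is $\max_{T\in\mathcal S}P(T\in F)$.

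A member $U$ forms a $U$-class by itself. Since $A$ is a face, at most one $U$-class is anchored. If $A\subset U\in\mathcal S$, then none is, and the chain condition gives:

$$\text{some $U$-class is met by $F$ at every outcome.}\tag{1}$$

## 3 Consistency factor and patterns

This section shows that the consistency factor is the least load of a pattern.

We first turn a pattern into possibility distributions. Fix a face $A$. For $i\in A$ let $X_i$ consist of all functions $x_i:\{T\in\mathcal S;\ i\in T\}\to\mathbb Z_2$. For $i\notin A$ let it consist of those with sum zero. The parity $q_T(x)=\sum_{i\in T}x_i(T)$ depends only on $x_T$, and
$$\sum_{T\in\mathcal S}q_T(x)=0\quad\text{whenever } x_A=0.\tag{2}$$
Given $b\in\mathbb Z_2^{\mathcal S}$ and $F\subset\mathcal S$, put
$$\mathsf R(F)=\{x\in X_N;\ q_T(x)=b_T\text{ for all }T\notin F\}.$$

**Lemma 1** Let $U\subset N$ and $y\in X_U$. Then $y\in\mathsf R(F)^U$ iff every non-anchored $U$-class $C$ disjoint from $F$ satisfies
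$$\sum_{T\in C}\Big(b_T+\sum_{i\in T\cap U}y_i(T)\Big)=0 .$$

**Proof:** An attribute outside $U$ occurs in members of only one $U$-class, so the classes can be treated separately. The contributions of these attributes to the vector $(q_T)_{T\in C}$ range over a subspace of $\mathbb Z_2^C$. This subspace contains the indicator of every linked pair, hence all vectors with sum zero. It contains a vector with sum one iff $C$ is anchored.

So the values $b_T$, $T\in C\setminus F$, can always be attained if $C$ is anchored or meets $F$. Otherwise they can be attained exactly when the displayed equation holds. □

**Lemma 2** For every $A$-pattern $F$ there are an evidentially consistent collection and $z\in X_A$ such that $\pi_A(z)=1$ and $(\pi_*)^A(z)$ is at most the load of $F$.

**Proof:** Choose a member $U_0\supset A$. By (1), choose a member $T_0$ in a $U_0$-class that $F$ always meets. Let $b$ be the indicator of $T_0$ and let $z=0$.

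The $A$-class of $T_0$ contains its $U_0$-class, so $F$ always meets it. Lemma 1 with $U=A$ shows that always $z\in\mathsf R(F)^A$. In particular $\mathsf R(F)\ne\emptyset$.

For $U\in\mathcal S$, the sets of non-anchored $U$-classes missed by $F$ form a chain. By Lemma 1, so do the values of $\mathsf R(F)^U$. Hence the functions $\pi_U(y)=P(y\in\mathsf R(F)^U)$ are evidentially consistent possibility distributions, and $\pi_A(z)=1$.

If $x_A=z$, then by (2) some $T$ has $q_T(x)\neq b_T$. Thus $x_T\in\mathsf R(F)^T$ only if $T\in F$, and $\pi_*(x)\le P(T\in F)$. □

The converse requires us to extract a pattern from arbitrary data. Let $\Gamma$ be the incidence graph of $\mathcal S$. Its vertices are the attributes and symbols $t_T$, $T\in\mathcal S$, and $i$ is adjacent to $t_T$ iff $i\in T$. For a vertex set $W$, let $\partial W$ be the set of its neighbours outside $W$, and let $\mathcal S(W)=\{T;\ t_T\in W\}$.

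**Definition 4 (lobe)**
A *lobe* is a nonempty connected vertex set $W$ of $\Gamma$, disjoint from $A$, such that $\partial W$ is a face. The lobes $\{t_T\}$ are called *trivial*. Two lobes *overlap* if they intersect and neither contains the other.

For a face $U$, the components of $\Gamma-U$ correspond to the $U$-classes. Those of the non-anchored classes are lobes with boundary in $U$. The maximal lobes are the components of $\Gamma-A$.

**Lemma 3** Let $W,W'$ be lobes.

(a) A face meeting $W$ is contained in $W\cup\partial W$.

(b) If $W\cap W'=\emptyset$, then $W'\cap\partial W=\emptyset$.

(c) If $W'$ intersects $W$ and $W'\not\subset W$, then $W'$ meets $\partial W$.

(d) If $W,W'$ overlap, then $W\cup W'$ is a lobe and $\partial(W\cup W')\subset\partial W\cap\partial W'$.

**Proof:** The boundary of a lobe consists of attributes. So a lobe containing an attribute $i$ contains every $t_T$ with $i\in T$, which gives (a) and (b). Statement (c) holds because $W'$ is connected. In (d), statements (c) and (a) give $\partial W\subset W'\cup\partial W'$ and $\partial W'\subset W\cup\partial W$, and the claim follows. □

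**Lemma 4** Let $\{\pi_S\}$ be evidentially consistent, let $\pi_A(z)>0$ and put $\gamma=(\pi_*)^A(z)$. Then there is an $A$-pattern with load at most $\gamma/\pi_A(z)$.

**Proof:** Let $\Omega$ be the probability space of focal elements of a joint BPA. For a face $Z$, call $E\subset\Omega$ a *$Z$-event* if $\mathsf R\in E$, $\mathsf R'\in\Omega$ and $\mathsf R^Z\subset\mathsf R'^Z$ imply $\mathsf R'\in E$. Any two $Z$-events are comparable by inclusion, and a $Z$-event is a $Z'$-event for every face $Z'\supset Z$. An example is $[y]=\{\mathsf R;\ y\in\mathsf R^Z\}$ for $y\in X_Z$.

To each lobe $W$ we assign a $\partial W$-event $B(W)$, by recursion on inclusion. We call $W$ *safe at* $\mathsf R$ if $\mathsf R\notin B(W)$.

- For a trivial lobe, $B(\{t_T\})$ is the union of the events $[y]$ with $y\in X_T$ and $\pi_T(y)\le\gamma$. These events form a chain, so $P(B(\{t_T\}))\le\gamma$.
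- For a nontrivial lobe, say that $\mathsf R$ *clears* $W$ if there are pairwise disjoint lobes $W_j\subsetneq W$, safe at $\mathsf R$, with $\mathcal S(W)=\bigcup_j\mathcal S(W_j)$. Let $B(W)$ be the largest $\partial W$-event containing no $\mathsf R$ that clears $W$.

The definition immediately gives:

$$\text{if $\mathcal S(W)$ is covered by pairwise disjoint lobes inside $W$ that are safe at $\mathsf R$, then $W$ is safe at $\mathsf R$.}\tag{3}$$

$\boxed{1.}$ *If $W$ is safe at $\mathsf R$ and $x\in\mathsf R$, then $x$ can be changed on $W\cap N$ so that $\pi_T(x_T)>\gamma$ for all $T\in\mathcal S(W)$.*

Use induction on $W$. For a trivial lobe no change is needed. Otherwise, the $\partial W$-event $[x_{\partial W}]$ contains $\mathsf R$, so it is not contained in $B(W)$. Hence it contains some $\mathsf R'$ that clears $W$, by lobes $W_j$ say.

Take $x'\in\mathsf R'$ agreeing with $x$ on $\partial W$, and change it on each $W_j\cap N$ using the induction hypothesis. By Lemma 3(b) these changes do not interfere. Finally copy the values on $W\cap N$ into $x$. This suffices, since every $T\in\mathcal S(W)$ lies in $W\cup\partial W$.

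$\boxed{2.}$ *If $W_1,W_2$ overlap and $L=W_1\cup W_2$, then $B(L)\subset B(W_1)$ or $B(L)\subset B(W_2)$.*

Put $E=B(L)$ and $U=\partial W_1$. Then $\partial L\subset U$, and $U$ meets $L$. So the components of $L\setminus U$ are disjoint lobes, properly contained in $L$, which have boundaries in $U$ and cover $\mathcal S(L)$. One of them is $W_1$ and the others lie in $W_2$.

No element of $E$ clears $L$, so $E$ is covered by the events $B(K)$ of these components. All these are $U$-events, hence $E\subset B(K)$ for a single component $K$. If $K=W_1$ we are done, so suppose $K\subset W_2$. We claim that

$$K\subsetneq M\subset W_2\quad\text{implies}\quad\partial L\subset\partial M\ \text{ and }\ \partial M\not\subset U\tag{4}$$

for every lobe $M$. By Lemma 3(c), $M$ meets $\partial K\subset U$. Thus $\partial L\subset U\subset M\cup\partial M$, and $\partial L\subset\partial M$ because $M\subset L$. Since $M$ meets $\partial W_1$, it intersects $W_1$ by Lemma 3(b). It does not contain $W_1$, so $W_1$ meets $\partial M$. As $W_1\cap U=\emptyset$, this proves (4).

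It follows that no lobe inside $W_2$ overlaps $K$. Indeed, by Lemma 3(d) its union with $K$ would have boundary in $\partial K\subset U$, contrary to (4).

We now show by induction that $E\subset B(M)$ for all lobes $M$ with $K\subset M\subset W_2$. Let $M\ne K$. By (4), $E$ is a $\partial M$-event, so it suffices to show that no $\mathsf R\in E$ clears $M$. Suppose that some $\mathsf R\in E$ clears $M$ by lobes $M_j$. By the induction hypothesis no $M_j$ contains $K$, and none overlaps $K$. So those that intersect $K$ lie inside $K$, and they cover $\mathcal S(K)$. By (3), $K$ is safe at $\mathsf R$, contradicting $E\subset B(K)$. Taking $M=W_2$ finishes this step.

Now define $F(\mathsf R)$ as the set of members $T$ such that $t_T$ lies in no lobe safe at $\mathsf R$. We say that $F(\mathsf R)$ meets or misses $W$ according as it meets or misses $\mathcal S(W)$.

$\boxed{3.}$ *If $F(\mathsf R)$ misses a lobe $W$, then $W$ is contained in a lobe safe at $\mathsf R$.*

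By step 2, the union of two intersecting safe lobes is a safe lobe. So the maximal safe lobes are pairwise disjoint. Enlarge $W$ to a maximal lobe missed by $F(\mathsf R)$. If a maximal safe lobe $M$ intersects $W$, then $M\cup W$ is a lobe missed by $F(\mathsf R)$, so $M\subset W$. Such lobes $M$ cover $\mathcal S(W)$, and (3) shows that $W$ is safe.

$\boxed{4.}$ *$F$ satisfies the chain condition of Definition 3.*

Otherwise there are $U\in\mathcal S$, components $K_1,K_2$ of $\Gamma-U$ disjoint from $A$, and $\mathsf R_1,\mathsf R_2\in\Omega$ such that $F(\mathsf R_j)$ misses $K_j$ and meets $K_{3-j}$ for $j=1,2$. By step 3, choose lobes $M_j\supset K_j$ safe at $\mathsf R_j$. Then $M_j$ does not contain $K_{3-j}$ and is not safe at $\mathsf R_{3-j}$. So the lobes $M_1,M_2$ are incomparable, and so are the events $B(M_1),B(M_2)$.

Suppose that $M_1,M_2$ overlap. Both $F(\mathsf R_1)$ and $F(\mathsf R_2)$ meet their union $L$, so $\mathsf R_1,\mathsf R_2\in B(L)$. By step 2, $\mathsf R_j\in B(M_j)$ for some $j$, a contradiction.

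Suppose that they are disjoint. By Lemma 3(a),(b) they cannot both meet $U$. Say $M_2\cap U=\emptyset$, so that $M_2=K_2$ and $\partial M_2\subset U$. If $M_1$ also misses $U$, then $\partial M_1\subset U$. If it meets $U$, then $\partial M_2\subset U\setminus M_1\subset\partial M_1$. In both cases the two boundaries lie in one face. Hence $B(M_1)$ and $B(M_2)$ are comparable, again a contradiction.

$\boxed{5.}$ *$F(\mathsf R)\neq\emptyset$ for $\mathsf R\in[z]$.*

Otherwise step 3 shows that all components of $\Gamma-A$ are safe at $\mathsf R$. Take $x\in\mathsf R$ with $x_A=z$ and apply step 1 to each component. The result is an extension of $z$ with $\pi_*>\gamma$, contrary to the definition of $\gamma$.

Thus $F$, conditioned on $[z]$, is an $A$-pattern. Since $T\in F(\mathsf R)$ implies $\mathsf R\in B(\{t_T\})$, its load is at most $\gamma/P([z])=\gamma/\pi_A(z)$. □

Whether a random subcollection is a pattern depends only on the support of its law, and shrinking the support preserves the property. So the least load exists and is the minimum of finitely many rational linear programs. Lemmas 2 and 4 now give the main result.

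**Proposition 1** For every collection $\mathcal S$ and every face $A$,
$$\delta(\mathcal S,A)=\min_{F\text{ an }A\text{-pattern}}\ \max_{T\in\mathcal S}P(T\in F).$$
In particular, $\delta(\mathcal S,A)$ is a rational number computable from $\mathcal S$ and $A$. It is attained by an evidentially consistent collection with $\pi_A(z)=1$.

## 4 Values of the consistency factor

In this section Proposition 1 is used to calculate the factor.

**Definition 5 (unbranched, indecomposable collection)**
A subcollection $\mathcal T\subset\mathcal S$ is *unbranched* if it meets at most two $U$-classes of $\mathcal S$ for every $U\in\mathcal S$. Let $c(\mathcal S)$ be the largest size of an unbranched subcollection, and $c(\mathcal S,S)$ the largest size of one containing $S$. If $\mathcal S$ itself is unbranched, it is called *indecomposable*.

Both numbers are at least $2$. We shall use the following observation for $U,V\in\mathcal S$:

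$$\text{a $U$-class not containing $V$ lies within one $V$-class.}\tag{5}$$

Indeed, an attribute outside $U$ shared by two members of the class cannot belong to $V$.

**Lemma 5** For every $\mathcal S$ and $S\in\mathcal S$,
$$\frac2n\le\delta(\mathcal S,\emptyset)\le\frac2{c(\mathcal S)},\qquad\frac1{n-1}\le\delta(\mathcal S,S)\le\frac1{c(\mathcal S,S)-1}.$$

**Proof:** If an $A$-pattern takes the value $\{U\}$ with $A\subset U$, then its load is $1$ by (1). So an $\emptyset$-pattern of load less than $1$ always has at least two members, and an $S$-pattern of load less than $1$ always meets $\mathcal S\setminus\{S\}$. Taking expectations gives the lower bounds.

Let $\mathcal T\ni S$ be unbranched with at least two members, and let $F$ consist of one uniformly chosen member of $\mathcal T\setminus\{S\}$. For each $U\in\mathcal S$, the $U$-class of $S$ is anchored or equals $\{S\}$. So $F$ can meet at most one non-anchored class, and it is an $S$-pattern. This gives the second upper bound.

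Finally, let $\mathcal T$ be unbranched with $c=c(\mathcal S)$ members. Each $U\in\mathcal S$ divides $\mathcal T$ into at most two parts. Given two divisions into two parts, (5) shows that a part of the first is contained in a part of the second. Hence the parts avoiding a fixed $T_0\in\mathcal T$ are pairwise nested or disjoint. We can therefore arrange $\mathcal T$ in a cycle $T_0,\dots,T_{c-1}$ in which all parts are arcs.

Let $F=\{T_j,T_{j+\lfloor c/2\rfloor}\}$ with $j$ uniform modulo $c$. An arc containing such a pair has more than $c/2$ elements. So at least one part of every division is always met by $F$. Thus $F$ is an $\emptyset$-pattern, and its load is $2/c$. □

**Example 1** For indecomposable collections the bounds coincide:
$$\delta(\mathcal S,\emptyset)=2/n,\qquad\delta(\mathcal S,S)=1/(n-1).$$
This applies to cycles, and to the collection of all $k$-element subsets of $N$ for $2\le k<|N|$. For the triangle the height is $2/3$, so Example 2 of [10] is extremal.

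**Consequence 1** If $\mathcal S$ has the running intersection property, then evidential consistency on $\mathcal S$ implies possibilistic consistency. Otherwise $\delta(\mathcal S,\emptyset)\le2/3$ and $\delta(\mathcal S)\le1/2$.

**Proof:** The first statement follows from [B]. For the second it suffices to show $c(\mathcal S)\ge3$, and we use [C].

Let $Q$ be a minimal non-face with $|Q|\ge3$. Choose members $T_i\supset Q\setminus\{i\}$ for $i\in Q$; they are distinct. Every $U\in\mathcal S$ omits some $i\in Q$, and all $T_j$ with $j\ne i$ contain this attribute. So they lie in one $U$-class, and $\{T_i;\ i\in Q\}$ is unbranched.

In the case of a cyclic sequence, choose for each consecutive pair a member containing it; these members are distinct. Any $U\in\mathcal S$ contains at most two attributes of the sequence, and if it contains two, they are consecutive. The remaining attributes form a path, which all but at most one of the chosen members meet. So these members lie in one $U$-class, and the chosen subcollection is unbranched. □

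The upper bounds of Lemma 5 are exact under the following condition:

$$\text{for every $U\in\mathcal S$ and every $U$-class $C\neq\{U\}$, no member other than $U$ contains $U\cap\textstyle\bigcup C$.}\tag{$*$}$$

The edge set of a 2-connected graph satisfies $(*)$. Indeed, every component left after deleting both ends of an edge $U$ is adjacent to both of them, so $U\cap\bigcup C=U$.

**Proposition 2** If $\mathcal S$ satisfies $(*)$, then for every $S\in\mathcal S$
$$\delta(\mathcal S,\emptyset)=\frac2{c(\mathcal S)},\qquad\delta(\mathcal S,S)=\frac1{c(\mathcal S,S)-1}.$$
In particular $\delta(\mathcal S)=1/(c(\mathcal S)-1)$.

**Proof:** Let $A=\emptyset$ or $A=S$, and let $F$ be an $A$-pattern with load $\ell$. We have to show that $\ell$ is at least the stated value, so assume $\ell<1$.

Write $K_U(V)$ for the $U$-class of $V$. For distinct members $U,V$,
$$K_U(V)\cup K_V(U)=\mathcal S.\tag{6}$$
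Indeed, a $U$-class other than $\{U\}$ and $K_U(V)$ lies in one $V$-class by (5), and this class contains $U$ by $(*)$.

Using (1), choose a member $U_0$ and a $U_0$-class $H$ that $F$ always meets. For $A=S$ take $U_0=S$. For $A=\emptyset$ take a pair with $|H|$ least. Since $\ell<1$, we have $H\ne\{U_0\}$. Put
$$H_{U_0}=H,\qquad H_U=K_U(U_0)\ \text{ for }U\ne U_0,\qquad D_U=\mathcal S\setminus H_U .$$
Then $U\in D_U$, and no $U$-class inside $D_U$ is anchored.

$\boxed{1.}$ *For $U\neq V$, either $D_U\cap D_V=\emptyset$, or $D_V$ is a proper subset of $D_U$ lying in one $U$-class, or the same holds with $U,V$ exchanged.*

If $V\in D_U$, then $V\ne U_0$, and $U_0\in K_V(U)$ by (6). So $H_V=K_V(U)$, and (6) gives $D_V\subset K_U(V)\subset D_U\setminus\{U\}$. The case $U\in D_V$ is symmetric. If neither holds, then $H_U=K_U(V)$ and $H_V=K_V(U)$, so $D_U\cap D_V=\emptyset$ by (6).

Hence the maximal sets $D_U$ partition $\mathcal S$. By the chain condition, each $D_U$ contains a $U$-class $C_U$ that $F$ meets whenever it meets $D_U$. Put
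$$\mathcal T=\{T;\ T\in C_U\text{ for every $U$ with }T\in D_U\}.$$
This subcollection is unbranched, because it lies in $C_U\cup H_U$ for every $U$.

$\boxed{2.}$ *If $F$ meets a maximal set $D$ among the $D_U$, then it meets $\mathcal T\cap D$.*

Take $T\in F\cap D$. If $T\notin\mathcal T$, let $D_U$ be the largest set with $T\in D_U\setminus C_U$, and replace $T$ by an element of $F\cap C_U$. By step 1, $D_U\subset C_V$ whenever $D_V\supsetneq D_U$. So the new element can violate the definition of $\mathcal T$ only at a proper subset of $D_U$. The process therefore ends in $F\cap\mathcal T\cap D$.

$\boxed{3.}$ *The case $A=S$.*

Here $D_S$ is maximal, and the other maximal sets partition $H$. So $F$ always meets $\mathcal T\cap H$. The collection $(\mathcal T\cap H)\cup\{S\}$ is unbranched, since $S\in H_U$ for $U\neq S$, and its $S$-classes are $H$ and $\{S\}$. Hence $1\le(c(\mathcal S,S)-1)\,\ell$.

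$\boxed{4.}$ *The case $A=\emptyset$.*

We show that $F$ always meets $H_U$, for each $U\ne U_0$. If $U\notin H$, then $H\subset H_U$ by (6). If $U\in H$, take a $U$-class that is always met. It is not $\{U\}$, as $\ell<1$. If it were not $H_U$, it would lie in $H\setminus\{U\}$ by (6), contrary to the choice of $H$.

So $F$ is never contained in any $D_U$, and it always meets at least two maximal sets. By step 2, always $|F\cap\mathcal T|\ge2$. Hence $2\le c(\mathcal S)\,\ell$. □

**Example 2** The formula may fail without $(*)$. Let $\mathcal S=\{uv,vp,vq,pq\}$ be a triangle with a pendant edge $S=uv$. Then $c(\mathcal S,S)=2$. However, choosing $\{pq\}$ or $\{vp,vq\}$ with equal probability gives an $S$-pattern of load $1/2$.

In fact, an easily evaluated formula cannot be expected even for all graphs.

**Proposition 3** Computing $\delta(\mathcal S,S)$ is NP-hard, even if $\mathcal S$ is the edge set of a connected graph.

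**Proof:** We reduce from computing the independence number $\alpha$ of a graph $G$ with $r\ge1$ vertices [6]. Form $G'$ by adding three vertices adjacent to each other and to all of $G$. Let $S$ be an edge between two new vertices, and let $s$ be the number of edges of $G'$. To each vertex $v$ of $G$ attach a cycle $Q_v$ of length $k=s+2r+1$ whose other vertices are new. Let $\mathcal S$ be the resulting edge set.

Take a maximum independent set $I$ of $G$. Let $\mathcal T$ consist of $S$ and of the edges of $Q_v$ not containing $v$, for $v\in I$. We check that $\mathcal T$ is unbranched.

- If $U$ is an edge of $G'$, its classes are $\{U\}$, the cycles attached at its ends, and one further class. If $U=S$, there are no such cycles. Otherwise $\mathcal T$ misses $\{U\}$ and meets at most one of these cycles.
- If $U\in Q_v$ contains $v$, it has three classes, and $\mathcal T$ misses $\{U\}$.
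- Every other edge has two classes.

By Lemma 5, $1/\delta(\mathcal S,S)\ge\alpha(k-2)$.

Conversely, let $F$ be an $S$-pattern. For an edge $uv$ of $G$, the cycles $Q_u,Q_v$ are non-anchored $uv$-classes. So the events "$F$ meets $Q_u$" and "$F$ meets $Q_v$" are comparable. Choose one vertex for each distinct maximal event of this form. The chosen vertices are independent, and $F$ always contains an edge of $G'$ or of one of their cycles. Hence $1/\delta(\mathcal S,S)\le\alpha k+s$.

The intervals $[\alpha(k-2),\alpha k+s]$, $1\le\alpha\le r$, are disjoint. So $\delta(\mathcal S,S)$ determines $\alpha$. □

## 5 Restricted scales and natural conditional functions

Database relations and NCFs correspond to possibility distributions with values in $\{0,1\}$ and in $\{1,e^{-1},e^{-2},\dots\}$ respectively. On such a scale a small loss cannot occur, and the gap may disappear even for cyclic collections. This section shows exactly when it does.

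**Definition 6 (degree of cyclicity)**
If $\mathcal S$ is not indecomposable, take $U\in\mathcal S$ with at least three $U$-classes and one such class $C\neq\{U\}$. *Split* $\mathcal S$ into $C\cup\{U\}$ and $\mathcal S\setminus C$. Continue with these two collections until all pieces are indecomposable. The largest size of a final piece is the *degree of cyclicity* $\Delta(\mathcal S)$.

This is the hinge decomposition of [4, 5]. The independence of $\Delta(\mathcal S)$ from the choices made is known from there. It also follows from the next proposition, whose proof works for any choices. Note that the unions of the two collections produced by a split intersect exactly in $U$.

**Proposition 4** Let $\Lambda\subset[0,1]$ contain $1$. The following conditions are equivalent.

(i) For all frames, every evidentially consistent collection of $\Lambda$-valued possibility distributions on $\mathcal S$ is possibilistically consistent.

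(ii) $(\Delta(\mathcal S)-1)\,\mu<\lambda$ for all $\mu<\lambda$ in $\Lambda$.

**Proof:** Assume (ii). The distributions belonging to one final piece are evidentially consistent. Form $\pi_*$ from these distributions only. For $S$ in the piece and $z\in X_S$, both $\mu=(\pi_*)^S(z)$ and $\lambda=\pi_S(z)$ belong to $\Lambda$. By Lemma 5,
$$\mu\le\lambda\le(\Delta(\mathcal S)-1)\,\mu .$$
Thus $\mu=\lambda$, and the piece is possibilistically consistent by [A].

Now undo the splits one at a time. The joint distributions of the two sides agree on their common attribute set $U$, where both have marginal $\pi_U$. So they have a common extension by [B]. This proves (i).

Conversely, suppose $\mu<\lambda\le(k-1)\mu$ with $\mu,\lambda\in\Lambda$ and $k=\Delta(\mathcal S)$. Then $k\ge3$. Take a final piece $\mathcal H$ with $k$ members and fix $S\in\mathcal H$.

Take an event $E$ of probability $\lambda$ and cover it by $k-1$ subevents $E_T$, $T\in\mathcal H\setminus\{S\}$, each of probability $\mu$. Consecutive arcs of length $\mu$ on a circle of length $\lambda$ provide such a cover. Put $F=\emptyset$ outside $E$, and $F=\{S\}\cup\{T;\ E_T\text{ occurs}\}$ on $E$. Thus $F$ is empty or has at least two members.

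Apply the parity construction to $\mathcal H$ with $A=\emptyset$ and $b=0$. The relation $\mathsf R(F)$ contains $0$, so it is nonempty. Each $U\in\mathcal H$ has the two classes $\{U\}$ and $\mathcal H\setminus\{U\}$, and in Lemma 1 both give the equation $q_U=0$. Hence $\mathsf R(F)^U$ is $X_U$ if $U\in F$, and is $\{q_U=0\}$ otherwise.

We obtain evidentially consistent distributions $\pi_U$ with value $1$ where $q_U=0$. Where $q_U=1$, the value is $\lambda$ for $U=S$ and $\mu$ for $U\ne S$.

Since $\mathcal H$ is indecomposable and $k\geq 3$, the member $S$ shares an attribute with another member. So some $z\in X_S$ has $q_S(z)=1$. By (2), every extension of $z$ has $q_T=1$ for some $T\ne S$. Therefore $(\pi_*)^S(z)\le\mu<\lambda=\pi_S(z)$, and the collection is not possibilistically consistent.

It remains to extend the example to $\mathcal S$. At each split, a member of one side meets the union of the other side within $U$. By induction, every member of $\mathcal S$ meets $\bigcup\mathcal H$ in a face of $\mathcal H$. Give one-element frames to the attributes outside $\bigcup\mathcal H$. Then the projections of $\mathsf R(F)$ to each member of $\mathcal S$ form a chain, and the resulting distributions are $\Lambda$-valued. So (i) fails. □

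Since $2<e<3$, Proposition 4 and [A] give the answer for Spohn's calculus [8].

**Consequence 2** Embed NCFs into BPAs through $\kappa\mapsto e^{-\kappa}$, as in [10]. Then the existence of a joint BPA implies the existence of a joint NCF, for all frames and all NCFs on $\mathcal S$, iff $\Delta(\mathcal S)\le3$. For the embedding $\kappa\mapsto\beta^{-\kappa}$ with $\beta>1$, the condition is $\Delta(\mathcal S)<\beta+1$.

**Example 3** Let $\mathcal S$ consist of the sides and diagonals of a triangulated $k$-gon. Splitting at the diagonals gives $\Delta(\mathcal S)=3$, so NCFs on $\mathcal S$ with a joint BPA always have a joint NCF. The $k$ sides form an unbranched subcollection, so for general possibility distributions the height of $\pi_*$ can drop to $2/k$ or less. On the other hand, the cycle of length four has $\Delta(\mathcal S)=4$, and there the implication fails even for NCFs.

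## 6 Conclusion

The disagreement between the two calculi observed in [10] occurs on every collection without the running intersection property. Its size is bounded in terms of the collection alone, and the worst case is always attained by parity constraints. The height $2/3$ of the original example is the mildest worst case that a cyclic collection can have.

Compared with the classification in [10], passing between calculi distinguishes more kinds of collections. For possibility measures the boundary is again acyclicity, whereas for natural conditional functions it lies between degrees of cyclicity three and four.

Our extremal examples use frames whose size may grow with the collection. The lower bounds hold for all frames, but the exact factor for frames of a fixed size, for instance binary ones, is not determined here.
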